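\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\Lhat}{\widehat{\LL}}
\newcommand{\Zhat}{\widehat{Z}}
\newcommand{\Pbar}{\overline{P}}
\newcommand{\defeq}{\stackrel{\scriptscriptstyle\mathrm{def}}{=}}
\newcommand{\Pool}{\texttt{PoolDPP}}
\DeclareMathOperator{\im}{Im}
\newcommand{\deferred}[1]{\noindent{\small$\blacktriangleright$}~Proof in App.~\ref{#1}.\par\medskip}

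\title{A Short Proof of the Finite-Sample Bound\\ for Diverse Sampling from Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\Pool{} approximates a size-$K$ determinantal point process (DPP) over all strings by selecting from $N$ independent candidates. \citet{prada2026} proved an exact formula for the variance of its normalizer and an explicit $\mathcal{O}(1/N)$ bound on its KL error. The hard step in their proof is negative correlation of the DPP's inclusion events. We prove the same theorem, with the same hypotheses and constants, without that step. A single count yields the variance formula and a lower bound on the probability of each output set. The KL bound then follows by factoring a polynomial in one variable and applying Jensen's inequality. The proof is self-contained and needs no separate analysis of degenerate pools. It also gives a smaller closed-form bound, and it applies to some targets for which negative correlation is false.
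\end{abstract}

\section{Introduction}
\label{sec:intro}

A committee chosen from a shortlist can only be as varied as the shortlist allows. The same holds when we ask a language model for a hundred answers and keep ten that differ from one another. We would like the ten to look as though they had been chosen from everything the model could have said, and we would like to know how long the shortlist must be.

\citet{prada2026} answer this question for \Pool{}, a sampler whose target is a determinantal point process \citep[DPP;][]{kulesza2012} on sets of $K$ strings. Their main theorem (their Theorem~5.2) bounds the KL divergence from the target to the sampler's output by $K^2\rho/(N-K+1)$, and in fact by a slightly smaller expression. Here $N$ is the number of candidates, and $\rho$ compares the distribution of one candidate with that of one member of a target set.

Why should a statistic of single strings control the error on whole sets? The original proof bounds the KL divergence by a variance, expands the variance over tuples of strings \citep{hoeffding1948}, and reduces tuples to single strings by \emph{negative correlation}: the probability that the target contains several given strings is at most the product of their separate probabilities. It offers two routes to this inequality. One invokes negative association of strongly Rayleigh measures \citep{borcea2009}. The other combines a rank-two determinant expansion, a sum-of-squares identity, Newton's inequality, and an induction through Schur complements. We know of no other proof of the theorem.

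Two earlier lines of work suggest asking for less. In sequential Monte Carlo, the probability of each output is bounded below through a conditional mean of the estimated normalizer (\citealp[\S4]{andrieu2018}; \citealp[Thm.~4.2]{huggins2019}). Closer to our setting, \citet{anari2020} study a Markov chain that selects from an importance-weighted pool. They control its normalizer by a tangent inequality for the target's generating polynomial, and they obtain a total-variation bound when the proposal nearly dominates the target's normalized marginals.\footnote{See their Lemmas~13 and~14. The inequality is now known as entropic independence, and \citet{anari2022} develop the method under that name.}

We combine these two ideas. The point is the order of the steps: we fix an output set, average over the pool \emph{exactly}, and only then apply the tangent inequality, on the $K$ strings of that set. The resulting bound on the log-likelihood ratio is a concave function of a sum over single strings, so Jensen's inequality produces precisely the constant of \citet{prada2026}. The same exact average gives their variance formula. We prove both of the lemmas that we need, and the whole argument is in Apps.~\ref{app:overlap}--\ref{app:main}.

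\section{Determinantal Point Processes}
\label{sec:dpp}

Let $\Y$ be a countable \textbf{base set}, such as the set of strings over an alphabet, and fix integers $N\ge K\ge1$. For a function $x$ on $\Y$ and a finite set $T\subseteq\Y$, we write $x^T\defeq\prod_{y\in T}x(y)$. We also write $[N]\defeq\{1,\dots,N\}$ and $(n)_k\defeq n(n-1)\cdots(n-k+1)$. Empty products equal $1$, and $S,S'$ always denote $K$-element subsets of $\Y$.

\paragraph{$K$-DPPs.}
Let $\LL$ be a real symmetric positive semidefinite \textbf{kernel} on $\Y$, with principal submatrices $\LL_S$.\footnote{\citet{prada2026} use the Gram matrix of the vectors $\sqrt{\kappa(y)}\,\boldsymbol{\phi}(y)$, where $\kappa\ge0$ is a quality score and $\boldsymbol{\phi}$ is a unit-norm embedding. We do not need this form.} The \textbf{target} is the $K$-DPP
\begin{equation}
P(S)\defeq\frac{\det\LL_S}{Z},
\qquad
Z\defeq\sum_S\det\LL_S,
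\end{equation}
whose definition requires $0<Z<\infty$.

\paragraph{Inclusion probabilities.}
The \textbf{inclusion probability} of a finite set $T$ is $\pi(T)\defeq\sum_{S\supseteq T}P(S)$, and we abbreviate $\pi(\{y\})$ to $\pi(y)$. Every $S$ has $\binom Kc$ subsets of size $c$, so $\sum_{|T|=c}\pi(T)=\binom Kc$.

\section{Pool-Based Inference}
\label{sec:pool}

\paragraph{The sampler.}
A \textbf{proposal} is a distribution $q$ on $\Y$ with $q(y)>0$ whenever $\LL(y,y)>0$. A string with $q(y)=0$ is drawn by neither $q$ nor $P$, so we delete such strings and take $q>0$. \Pool{} draws a \textbf{pool} $\omega=(y_1,\dots,y_N)$ of independent samples from $q$ and forms
\begin{equation}
\Lhat(n,n')\defeq\frac{\LL(y_n,y_{n'})}{N\sqrt{q(y_n)\,q(y_{n'})}},
\qquad
\Zhat\defeq\frac{N^K}{(N)_K}\sum_{I\subseteq[N],\,|I|=K}\det\Lhat_I .
\end{equation}
If $\Zhat>0$, it picks a $K$-element index set $I$ with probability proportional to $\det\Lhat_I$ and outputs $\{y_n:n\in I\}$. If $\Zhat=0$, it follows an arbitrary \textbf{fallback} rule, for example starting again with a new pool. The \textbf{marginal output law} $\Pbar$ is the distribution of the output over all of this randomness. The symbols $\E_\omega$ and $\Var_\omega$ refer to the first pool drawn, without conditioning on $\Zhat>0$.

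\paragraph{Placements.}
A \textbf{placement} of $S$ is an injection $\sigma\colon S\to[N]$ such that position $\sigma(y)$ of the pool holds $y$, for every $y\in S$. Define
\begin{equation}
W_S\defeq\frac{\#\{\text{placements of }S\}}{(N)_K\,q^S},
\qquad
A\defeq\frac{\Zhat}{Z}.
\end{equation}
If $I$ holds some string twice, then $\Lhat_I$ has two equal rows and is singular. Otherwise, $I$ is the image of exactly one placement of exactly one set $S$, and $\det\Lhat_I=ZP(S)/(N^Kq^S)$. Therefore
\begin{equation}\label{eq:sampler}
A=\sum_SP(S)\,W_S,
\qquad
\Pr[\text{output}=S\mid\omega]=\frac{P(S)\,W_S}{A}\quad\text{when }A>0 .
\end{equation}
This is all that we use about the sampler.

\section{Algorithm Analysis}
\label{sec:analysis}

We state one lemma about the pool, one lemma about the target, and then the theorem.

\paragraph{Averaging over the pool.}
Both parts of the theorem come from the mixed moment $m(S)\defeq\E_\omega[W_SA]$. Its average under $P$ is $\E_\omega[A^2]$, and its value at $S$ bounds the likelihood ratio at $S$.

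\begin{lemma}[Overlap formula]\label{lem:overlap}
Let $b_c\defeq(N-K)_{K-c}/(N)_K$. For any fallback and any $S$ with $P(S)>0$, we have $\E_\omega[W_S]=1$ and
\begin{equation}\label{eq:overlap}
\frac{P(S)}{\Pbar(S)}\le m(S)=\sum_{T\subseteq S}b_{|T|}\,\frac{\pi(T)}{q^T}.
\end{equation}
\end{lemma}
\deferred{app:overlap}

\paragraph{From subsets to single strings.}
We bound the sum in Eq.~\eqref{eq:overlap} as a whole, with no estimate of the individual $\pi(T)$.

\begin{lemma}[Tangent inequality]\label{lem:tangent}
Let $U\subseteq\Y$ have at most $K$ elements, and let $x\colon U\to[0,\infty)$. There are $r_1,\dots,r_K\ge0$ such that
\begin{equation}\label{eq:factor}
F(t)\defeq\sum_{T\subseteq U}\pi(T)\,x^T\,t^{K-|T|}=\prod_{j=1}^K(t+r_j).
\end{equation}
Consequently, $\sum_jr_j=\sum_{y\in U}\pi(y)x(y)$ and
\begin{equation}\label{eq:tangent}
\sum_{T\subseteq U}\pi(T)\,x^T\le\exp\Bigl(\sum_{y\in U}\pi(y)\,x(y)\Bigr).
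\end{equation}
\end{lemma}
\deferred{app:tangent}

\noindent The factorization is a known consequence of the theory of hyperbolic and stable polynomials \citep{garding1959,borcea2009}. We prove it directly, with the half-plane argument that is customary in that subject.

\paragraph{Inclusion ratios.}
For $1\le c\le K$, the \textbf{inclusion ratio} $u_c\colon\Y^c\to[0,\infty)$ equals $\pi(T)/((K)_c\,q^T)$ on a tuple whose entries form a $c$-element set $T$, and it equals $0$ on all other tuples. We set $u_0\defeq1$. Each $T$ has $c!$ orderings, so
\begin{equation}\label{eq:moments}
\E_{q^{\otimes c}}[u_c]=1,
\qquad
\E_{q^{\otimes c}}[u_c^2]=\frac{c!}{(K)_c^2}\sum_{|T|=c}\frac{\pi(T)^2}{q^T}.
\end{equation}
In particular, $\rho\defeq\E_q[u_1^2]=K^{-2}\sum_y\pi(y)^2/q(y)$.

\paragraph{Finite-sample bound.}
For $0\le c\le K$, let $a_c\defeq\binom Kc\binom{N-K}{K-c}/\binom NK$. These are hypergeometric probabilities, so they sum to $1$.

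\begin{theorem}[{Finite-sample bound; \citealp{prada2026}}]\label{thm:main}
For all $N\ge K\ge1$ and every proposal $q$,
\begin{equation}\label{eq:identity}
\frac{\Var_\omega(\Zhat)}{Z^2}=\sum_{c=1}^Ka_c\,\Var_{q^{\otimes c}}(u_c)
\end{equation}
as an identity in $[0,\infty]$, with $0\cdot\infty=0$. If $\rho<\infty$, then every fallback satisfies
\begin{equation}\label{eq:bound}
\KL(P\,\|\,\Pbar)\le\log\bigl(e^\theta-1+a_0\bigr)\le\theta,
\qquad
\theta\defeq\frac{K^2\rho}{N-K+1}.
\end{equation}
\end{theorem}
\deferred{app:main}

\paragraph{What the proof removes.}
Tab.~\ref{tab:compare} sets the two proofs side by side. Negative correlation is not hidden in Eq.~\eqref{eq:tangent}, because that inequality can hold without it. For any law $P$ on the $K$-subsets of a finite set, put $g(z)\defeq\sum_SP(S)z^S$ and extend $x$ by zero. Then Eq.~\eqref{eq:tangent} reads $\log g(\mathbf1+x)\le\langle\nabla\log g(\mathbf1),x\rangle$, which is true whenever $\log g$ is concave on the positive orthant. Our proof therefore covers all such laws, with Eq.~\eqref{eq:sampler} as the definition of the sampler. They include the uniform law on the bases of any matroid \citep{anari2018}, under which two elements can be positively correlated \citep{seymour1975}.

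\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{0.2\linewidth}p{0.43\linewidth}p{0.29\linewidth}@{}}
\toprule
Step & \citet{prada2026} & This paper\\
\midrule
Bias & Joint law of pool and output, conditional Jensen, passage through $\chi^2$ & One use of Cauchy--Schwarz\\[3pt]
Degenerate pools & Condition on $\Zhat>0$, rescale, and compare each fallback with redrawing & A nonnegative term is dropped\\[3pt]
Mean and variance & Unbiasedness, then conditional means and covariances of a $U$-statistic & Counting placements\\[3pt]
Repulsion & Strongly Rayleigh theory; or a rank-two expansion, a sum of squares, Newton's inequality, Schur complements, and induction & Locating the eigenvalues of one matrix, then differentiating\\[3pt]
Closed form & A moment bound for each $u_c$, then summation & One use of Jensen\\
\bottomrule
\end{tabular}
\caption{\textbf{The two proofs of Theorem~\ref{thm:main}.} Both reach infinite base sets by a limit.}
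\label{tab:compare}
\end{table}

\paragraph{Why we average first.}
Applied to the entire pool, the inequality of \citet[Lemma~13]{anari2020} gives $A\le(\sum_nu_1(y_n))^K/(N)_K$. This loses too much for Eq.~\eqref{eq:bound}. For fixed $K\ge2$ and $u_1\equiv1$, it bounds $\log A$ by $\log(N^K/(N)_K)$, which is of order $1/N$, whereas the first bound in Eq.~\eqref{eq:bound} is then $\mathcal O(1/N^2)$. Averaging first retains the exact constant term $b_0=a_0$, which is responsible for this cancellation.

\paragraph{Sharper bounds.}
Theorem~\ref{thm:main} does not depend on the next result. Part~(i) improves the closed form, making its growth in $\theta$ logarithmic instead of linear. Part~(ii) shows that the by-products of the original proof are still available, including its ``Sharper bound'' corollary.

\begin{corollary}[Sharper bounds]\label{cor:sharper}
If $\rho<\infty$, then the following hold for every fallback.
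\begin{enumerate}
\item[(i)] $\KL(P\,\|\,\Pbar)\le\log\bigl((1+\theta/K)^K-1+a_0\bigr)$.
\item[(ii)] $\pi(U)\le\prod_{y\in U}\pi(y)$ for every finite $U\subseteq\Y$, and
\[
e^{\KL(P\|\Pbar)}\le1+\chi^2(P\,\|\,\Pbar)\le\frac{\E_\omega[\Zhat^2]}{Z^2}
\le\min\Bigl\{\sum_{c=0}^Ka_c\Bigl(\frac{K^c}{(K)_c}\Bigr)^2\rho^c,\ e^\theta-1+a_0\Bigr\}.
\]
\end{enumerate}
\end{corollary}
\deferred{app:sharper}

\section{Conclusion}

The finite-sample guarantee for \Pool{} follows from an exact formula for one mixed moment and a tangent inequality for the target. Bounding the likelihood ratio one set at a time makes negative correlation unnecessary and covers every fallback at once.

\paragraph{Limitations.}
Theorem~\ref{thm:main} is due to \citet{prada2026}, and the tools that we use are known; our contribution is the shorter route through them. Unlike the original proof, ours has not been checked in a proof assistant. It does not make $\rho$ easier to compute for a language model, and it says nothing about the greedy MAP variant of \Pool{}.

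\begin{thebibliography}{99}

\bibitem[Anari and Derezi\'nski(2020)]{anari2020}
N.~Anari and M.~Derezi\'nski.
Isotropy and log-concave polynomials: Accelerated sampling and high-precision counting of matroid bases.
In \emph{FOCS}, 2020. arXiv:2004.09079.

\bibitem[Anari et~al.(2018)]{anari2018}
N.~Anari, S.~Oveis Gharan, and C.~Vinzant.
Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids.
In \emph{FOCS}, 2018.

\bibitem[Anari et~al.(2022)]{anari2022}
N.~Anari, M.~Derezi\'nski, T.-D. Vuong, and E.~Yang.
Domain sparsification of discrete distributions using entropic independence.
In \emph{ITCS}, 2022. arXiv:2109.06442.

\bibitem[Andrieu et~al.(2018)]{andrieu2018}
C.~Andrieu, A.~Lee, and M.~Vihola.
Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers.
\emph{Bernoulli}, 24(2), 2018. arXiv:1312.6432.

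\bibitem[Borcea et~al.(2009)]{borcea2009}
J.~Borcea, P.~Br\"and\'en, and T.~M. Liggett.
Negative dependence and the geometry of polynomials.
\emph{Journal of the American Mathematical Society}, 22(2), 2009. arXiv:0707.2340.

\bibitem[G{\aa}rding(1959)]{garding1959}
L.~G{\aa}rding.
An inequality for hyperbolic polynomials.
\emph{Journal of Mathematics and Mechanics}, 8(6), 1959.

\bibitem[Gurvits(2008)]{gurvits2008}
L.~Gurvits.
Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all.
\emph{Electronic Journal of Combinatorics}, 15, R66, 2008.

\bibitem[Hoeffding(1948)]{hoeffding1948}
W.~Hoeffding.
A class of statistics with asymptotically normal distribution.
\emph{Annals of Mathematical Statistics}, 19(3), 1948.

\bibitem[Huggins and Roy(2019)]{huggins2019}
J.~H. Huggins and D.~M. Roy.
Sequential Monte Carlo as approximate sampling: Bounds, adaptive resampling via $\infty$-ESS, and an application to particle Gibbs.
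\emph{Bernoulli}, 25(1), 2019. arXiv:1503.00966.

\bibitem[Kulesza and Taskar(2012)]{kulesza2012}
A.~Kulesza and B.~Taskar.
Determinantal point processes for machine learning.
\emph{Foundations and Trends in Machine Learning}, 5(2--3), 2012.

\bibitem[Prada-Corral et~al.(2026)]{prada2026}
M.~Prada-Corral, Y.~Emara, T.~J. O'Donnell, R.~Cotterell, and T.~Vieira.
A model of diverse sampling from language models.
In \emph{NeurIPS}, 2026. arXiv:2611.25003.

\bibitem[Seymour and Welsh(1975)]{seymour1975}
P.~D. Seymour and D.~J.~A. Welsh.
Combinatorial applications of an inequality from statistical mechanics.
\emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 77(3), 1975.

\end{thebibliography}

\appendix

\section{Deferred Proofs}

Whenever we exchange infinite sums or expectations below, the terms are nonnegative.

\subsection{Proof of Lemma~\ref{lem:overlap}}
\label{app:overlap}

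\begin{proof}
\textbf{Counting.}
Each of the $(N)_K$ injections $S\to[N]$ is a placement with probability $q^S$, so $\E_\omega[W_S]=1$.

As in \citet{hoeffding1948}, we sort pairs by their overlap. A position holds only one string, so placements of $S$ and $S'$ can share a position only by sending the same string there. Let $T\subseteq S\cap S'$ be the set of strings on which they agree. For a given $T$, there are $(N)_{2K-|T|}$ ways to choose the distinct positions involved, and each choice matches the pool with probability $q^Sq^{S'}/q^T$. Since $(N)_{2K-c}/(N)_K^2=b_c$,
\[
\E_\omega[W_SW_{S'}]=\sum_{T\subseteq S\cap S'}\frac{b_{|T|}}{q^T}.
\]
Multiplying by $P(S')$ and summing over $S'$ gives the formula for $m(S)$, which is in particular finite.

\textbf{Likelihood ratio.}
Since $A\ge P(S)W_S$, we have $W_S=0$ whenever $A=0$; on that event, read $W_S/A$ as $0$. A fallback can only add probability to $S$, so Eq.~\eqref{eq:sampler} gives $\Pbar(S)\ge P(S)\,\E_\omega[W_S/A]$. By Cauchy--Schwarz,
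\[
1=\E_\omega[W_S]^2\le\E_\omega[W_S/A]\;\E_\omega[W_SA]\le\frac{\Pbar(S)}{P(S)}\,m(S).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tangent}}
\label{app:tangent}

\begin{proof}
The polynomial $F$ is monic with nonnegative coefficients, so it has no positive root, and its nonreal roots come in conjugate pairs. For Eq.~\eqref{eq:factor}, it thus suffices to show that $F(t)\ne0$ when $\im t>0$.

Suppose first that $|\Y|=d<\infty$ and that $\LL$ is positive definite. Extend $x$ by zero, and let $\DD\defeq\operatorname{diag}(x)$ and $\GG\defeq(t\II+\DD)\LL$. Expanding the products shows that
\[
ZF(t)=\sum_S\det\LL_S\prod_{y\in S}\bigl(t+x(y)\bigr)=\sum_S\det\GG_S .
\]
Up to sign, this is the coefficient of $s^{d-K}$ in $h(s)\defeq\det(s\II-\GG)$. If $\GG\vv=\lambda\vv$ with $\vv\ne0$, put $\ww\defeq\LL\vv$ and multiply on the left by $\ww^*$:
\[
t\,\|\ww\|^2+\ww^*\DD\ww=\lambda\,\vv^*\LL\vv .
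\]
Taking imaginary parts gives $\im\lambda>0$. So all roots $\lambda_i$ of $h$ lie in the open upper half-plane. The same is then true of $h'$, because $h'(s)/h(s)=\sum_i1/(s-\lambda_i)$ has positive imaginary part when $\im s\le0$ (this is the Gauss--Lucas argument). Differentiating $d-K$ times gives $h^{(d-K)}(0)\ne0$, so $F(t)\ne0$.

In general, apply this case to the kernel $\LL_V+\varepsilon\II$ on a finite set $V$ that contains $U$ and some $S$ with $P(S)>0$. Let $\varepsilon\downarrow0$, and then let $V\uparrow\Y$. The inclusion probabilities converge to those of $P$ because $0<Z<\infty$. The roots of a monic polynomial of degree $K$ depend continuously on its coefficients, so Eq.~\eqref{eq:factor} holds in the limit.

Finally, comparing coefficients of $t^{K-1}$ gives the value of $\sum_jr_j$, and Eq.~\eqref{eq:tangent} is the inequality $F(1)=\prod_j(1+r_j)\le\exp\sum_jr_j$.
\end{proof}

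\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\textbf{The identity.}
Writing out the binomial coefficients gives $b_c=a_c\,c!/(K)_c^2$. By Eq.~\eqref{eq:sampler}, Lemma~\ref{lem:overlap}, and Eq.~\eqref{eq:moments}, we have $\E_\omega[A]=1$ and
\begin{equation}\label{eq:second}
\E_\omega[A^2]=\sum_SP(S)\,m(S)=\sum_{|T|\le K}b_{|T|}\frac{\pi(T)^2}{q^T}=\sum_{c=0}^Ka_c\,\E_{q^{\otimes c}}[u_c^2].
\end{equation}
Subtracting $1=\sum_ca_c$ gives Eq.~\eqref{eq:identity}.

\textbf{The bound.}
Let $M\defeq N-K+1$. We have $b_0=a_0$ and
\[
b_c=\frac{(N-K)_{K-c}}{(N)_{K-c}}\cdot\frac1{(N-K+c)_c}\le M^{-c}.
\]
Put $x(y)\defeq1/(Mq(y))$ and $X(S)\defeq\sum_{y\in S}\pi(y)x(y)$. If $P(S)>0$, then $X(S)>0$, and Eqs.~\eqref{eq:overlap} and~\eqref{eq:tangent} give
\begin{equation}\label{eq:pointwise}
\frac{P(S)}{\Pbar(S)}\le a_0-1+\sum_{T\subseteq S}\pi(T)\,x^T\le a_0-1+e^{X(S)}.
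\end{equation}
The mean of $X$ is $\E_{S\sim P}[X(S)]=\sum_y\pi(y)^2x(y)=\theta$. The function $\psi(s)\defeq\log(e^s-1+a_0)$ is concave on $(0,\infty)$, since $\psi'(s)=1/(1-(1-a_0)e^{-s})$ is nonincreasing. By Jensen's inequality and $a_0\le1$,
\[
\KL(P\,\|\,\Pbar)=\E_{S\sim P}\Bigl[\log\frac{P(S)}{\Pbar(S)}\Bigr]\le\E_{S\sim P}\bigl[\psi(X(S))\bigr]\le\psi(\theta)\le\theta.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharper}}
\label{app:sharper}

Both parts apply the AM--GM inequality to the numbers $r_j$ of Eq.~\eqref{eq:factor}, a device familiar from \citet{gurvits2008}.

\begin{proof}
(i) By AM--GM, the sum in Eq.~\eqref{eq:pointwise} is $\prod_j(1+r_j)\le(1+X(S)/K)^K$. Since $\psi$ is increasing and concave, $s\mapsto\psi(K\log(1+s/K))$ is concave, and Jensen's inequality applies as before.

(ii) For the first claim, we may assume that $\pi(U)>0$ and $c\defeq|U|\ge1$, so that $c\le K$. Use Lemma~\ref{lem:tangent} with $x(y)=1/\pi(y)$. The lowest term of $F$ is $\pi(U)x^Ut^{K-c}$, so exactly $c$ of the $r_j$ are nonzero. Their product is $\pi(U)x^U$ and their sum is $c$. AM--GM gives $\pi(U)x^U\le1$, as claimed.

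Next, Jensen's inequality and Eq.~\eqref{eq:overlap} give
\[
e^{\KL(P\|\Pbar)}\le\E_{S\sim P}\Bigl[\frac{P(S)}{\Pbar(S)}\Bigr]=1+\chi^2(P\,\|\,\Pbar)\le\E_{S\sim P}[m(S)]=\E_\omega[A^2].
\]
By the first claim, $u_c(z_1,\dots,z_c)\le(K^c/(K)_c)\prod_ju_1(z_j)$. Substituting this in the last sum of Eq.~\eqref{eq:second} gives the first term of the minimum. Using the first claim and $b_c\le M^{-c}$ in the preceding sum gives the second:
\[
\E_\omega[A^2]\le a_0-1+\prod_{y\in\Y}\Bigl(1+\frac{\pi(y)^2}{Mq(y)}\Bigr)\le a_0-1+e^\theta.\qedhere
\]
\end{proof}

\end{document}
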